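# Scale Weight Decay and Anneal Sooner: The Speed-Up Saturates at 32.6%

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon with scaled weight decay (Muon-SW) has been reported to reach the best loss of ordinary Muon in 22–29% fewer steps, with the largest saving at the largest scale. We ask where this trend ends. For scale-invariant losses and a cosine schedule that stops at one tenth of its peak, the answer is

$$S^\star=\tfrac{2}{\pi}\arctan\big(10^{-1/4}\big)\approx 32.6\%.$$

We prove that Muon with momentum and weight decay is geometrically ergodic on every layerwise scale-invariant problem with nondegenerate gradient noise. As a result, in long runs Muon-SW traces the loss curve of Muon on a faster clock. If the equilibrium loss increases with the decay per step, the speed-up converges to $S^\star$ regardless of the loss, dimension, noise, momentum, learning rate and decay coefficient. Without that hypothesis, its limit still lies between 25% and $S^\star$ at all but countably many loss levels that the run crosses. For runs that do not reach equilibrium, we derive the wide, small-step limit of Muon on normalized quadratics. There we prove that $S^\star$ is a sharp upper bound over all spectra and all horizons.

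| Width | $\lambda\eta_{\max}T$ | Steps $T$ | $(1-S^\star)T$ | Reported crossing step | Reported speed-up |
|---|---|---|---|---|---|
| 256 | 35 | 35k | 23.6k | not listed | 21.7% |
| 512 | 77 | 110k | 74.1k | 78.5k | 27.5% |
| 768 | 125 | 223k | 150k | 161k | 26.5% |
| 1024 | 180 | 376k | 253k | 264k | 29.4% |

**Table 1: The measured speed-ups lie below $S^\star$, and the largest run is closest to it.** The measurements are from [1]. The crossing step is the one at which Muon-SW first matches Muon's best loss. The fourth column has no fitted parameters.

## 1 Introduction

Decoupled weight decay multiplies the weights by $1-\varphi_t$ at step $t$. The usual choice is $\varphi_t=\lambda\eta_t$, where $\eta_t$ is the learning rate. Apte [1] combines Muon with the choice $\varphi_t=\lambda\eta_t^2/\eta_{\max}$, a rule also advocated by Defazio [2] and Chou [3], and calls the result Muon-SW.

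The main evidence for Muon-SW is a step count. Two runs share a horizon and a cosine schedule, and one records how much sooner Muon-SW reaches the best loss of Muon. The saving rises from 21.7% to 29.4% across four model sizes, which invites extrapolation to much larger runs. The theory in [1] concerns asymptotic bias and weight norms, and assigns no value to this saving. We therefore ask:

> *What does the speed-up of scaled weight decay converge to, and what determines it?*

A short heuristic suggests an answer. If the loss ignores the scale of each layer, the learning rate can be absorbed into that scale, leaving $\varphi_t$ as the only scheduled parameter. Muon finishes with $\varphi_t$ at one tenth of its peak. Muon-SW reaches that value when its learning rate is $1/\sqrt{10}$ of the peak, and the cosine schedule gets there with 32.6% of the run remaining.

This reasoning presumes that Muon has an equilibrium and that both runs follow it. We prove both, and also treat runs that lag behind equilibrium.

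- We prove that discrete-time Muon has a unique equilibrium on layerwise scale-invariant problems with nondegenerate noise, and tracks it under slow schedules (Theorems 3.1 and 3.2). This requires neither convexity nor a small step, and it covers Newton–Schulz orthogonalization.
- We deduce the limiting speed-up at each loss level (Corollary 3.1). In the same limit, constant decay with the squared schedule has exactly the loss curve of Muon-SW.
- We derive the wide, small-step limit of Muon with momentum on normalized quadratics (Proposition 4.1). In that limit the speed-up never exceeds $S^\star$, however slowly the loss and the weight norm relax (Theorem 4.1).

The idea that $\lambda\eta$ governs the equilibrium of a normalized network is not ours. It goes back to van Laarhoven [4], and Li, Lyu and Arora [5] and Kosson et al. [6] developed it. Our contributions are the ergodic theorem for Muon, the value of the limiting speed-up, and the bound away from equilibrium.

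## 2 Muon-SW on Scale-Invariant Losses

The weights consist of finitely many matrices, called layers, each with at least two rows and two columns. Norms $|\cdot|$ and inner products are Frobenius, and $\widehat W=W/|W|$. Operations and conditions on weights are read layer by layer. From a fixed $W_0\ne0$ and $M_{-1}=0$, Muon iterates

$$M_t=\beta M_{t-1}+G_t,\qquad W_{t+1}=(1-\varphi_t)W_t-\eta_t\Phi(M_t),\tag{1}$$

with $\beta\in(0,1)$. We use three properties of the orthogonalization map $\Phi$.

1. $\Phi(cUMV)=U\Phi(M)V$ for $c>0$ and orthogonal $U,V$.
2. $|\Phi(M)|\le C$ and $\langle M,\Phi(M)\rangle\ge\kappa|M|$ for constants $C,\kappa>0$.
3. $\Phi$ is smooth on the full-rank matrices.

The polar factor has these properties. So does any number of standard Newton–Schulz steps applied to $M/|M|$, since $3.4445-4.775x^2+2.0315x^4>0.6$ for all real $x$. Shape-dependent multipliers can be absorbed into $\Phi$. Thus (1) includes Algorithm 1 of [1].

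The gradient of a scale-invariant sample loss is orthogonal to $W$ and scales as $1/|W|$. We assume that it is otherwise nondegenerate.

**Assumption 2.1.** The loss $f$ is continuous and $f(W)=f(\widehat W)$. Given the past, the normalized gradients $g=|W_t|G_t$ of all layers have a joint density $\psi(\widehat W_t,g)$ on the product of the hyperplanes $W_t^\perp$. The function $\psi$ is continuous and positive, and its first moment in $g$ is bounded uniformly in $\widehat W_t$.

The noise may be anisotropic, skewed, heavy-tailed and correlated across layers. No relation between $\psi$ and $f$ is required, so $f$ may be a validation loss.

The two runs to be compared use

$$\eta_t=\eta_{\max}s(t/T),\qquad \varphi_t=\varphi_{\max}s(t/T)^p,\qquad s(u)=\rho+(1-\rho)\cos^2\tfrac{\pi u}{2},\tag{2}$$

where $\varphi_{\max}=\lambda\eta_{\max}\in(0,1)$ and $\rho=1/10$. Muon is $p=1$ and Muon-SW is $p=2$. We omit warmup.

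Let $\mathcal L_p(t)=\mathbb E f(W_t)$. Let $\tau_p(\ell)$ be the first step $t\in[\sqrt T,T]$ with $\mathcal L_p(t)\le\ell$; the first $\sqrt T$ steps are discarded to exclude a lucky initialization. The speed-up at level $\ell$ and the speed-up at Muon's best loss are

$$S_T(\ell)=1-\frac{\tau_2(\ell)}{\tau_1(\ell)},\qquad S_T^{\rm best}=S_T\Big(\min_{\sqrt T\le t\le T}\mathcal L_1(t)\Big).$$

The second is the quantity reported in [1], here computed from expected losses.

## 3 Equilibrium Theory

### 3.1 Muon has a unique equilibrium

We first hold the learning rate and the decay fixed.

**Theorem 3.1.** *Under Assumption 2.1, for each $\varphi\in(0,1)$ there is a probability measure $\pi_\varphi$ with the following property. If $\varphi_t\equiv\varphi$ and $\eta_t\equiv\eta>0$, then from every $W_0\ne0$ the law of $(W_t/\eta,\ \eta M_{t-1})$ converges to $\pi_\varphi$ in total variation, at a geometric rate.*

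Appendix A contains the proof, which must overcome two obstacles. Gradients blow up at the origin, but tangency of the gradient turns out to force $|W_{t+1}|\ge\kappa\eta$ at every step. The noise is also degenerate: it is confined to a hyperplane and reaches the weights only through $\Phi$. We show that a finite sequence of momentum directions can nevertheless move the full state in every direction.

We define the *equilibrium loss* by $L(\varphi)=\int f\,d\pi_\varphi$. It does not depend on the learning rate.

### 3.2 Long runs follow the equilibrium

**Theorem 3.2.** *Under Assumption 2.1, $L$ is continuous. If $\eta_t=\eta(t/T)$ and $\varphi_t=\varphi(t/T)$ for continuous functions $\eta:[0,1]\to(0,\infty)$ and $\varphi:[0,1]\to(0,1)$, then*

$$\max_{\sqrt T\le t\le T}\big|\mathbb E f(W_t)-L(\varphi_t)\big|\longrightarrow0\qquad(T\to\infty).$$

*The same holds for every continuous function of $W_t/\eta_t$, with its own equilibrium mean.*

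This is also proved in Appendix A. In particular, constant decay with learning rate $\eta_{\max}s^2$ has the same limiting loss curve as Muon-SW with learning rate $\eta_{\max}s$. The two have the same $\varphi_t$, although their weight norms differ by the factor $s$.

### 3.3 The schedule determines the speed-up

Write $\Lambda_p(u)=L(\varphi_{\max}s(u)^p)$ for the limiting curves, and set $\chi(u)=s^{-1}\big(\sqrt{s(u)}\big)$. Then

$$\Lambda_2(\chi(u))=\Lambda_1(u),\qquad 0\le u\le1.\tag{3}$$

So Muon-SW replays the entire Muon curve by time $\chi(1)$. For the cosine schedule this change of clock is close to linear, as Appendix B shows.

**Lemma 3.1.** *We have $1-\chi(1)=\frac2\pi\arctan\rho^{1/4}=S^\star$. Moreover, $\frac14<1-\chi(u)/u\le S^\star$ for all $u\in(0,1]$.*

**Corollary 3.1.** *Suppose Assumption 2.1 holds, and let $T\to\infty$ in (2).*

*(a) If $L$ is strictly increasing on $[\rho^2\varphi_{\max},\varphi_{\max}]$, then $S_T^{\rm best}\to S^\star$.*

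*(b) For arbitrary $L$, let $u_\ell=\min\{u:\Lambda_1(u)\le\ell\}$. For all but countably many $\ell\in(\min\Lambda_1,\Lambda_1(0))$,*

$$S_T(\ell)\longrightarrow1-\frac{\chi(u_\ell)}{u_\ell}\in\big(\tfrac14,S^\star\big].$$

*Proof.* In (a), both limiting curves are strictly decreasing. Theorem 3.2 and (3) give $\tau_1/T\to1$ and $\tau_2/T\to\chi(1)$.

In (b), the same two facts place every limit point of $\tau_1/T$ in $[u_{\ell+\epsilon},u_{\ell-\epsilon}]$ for all small $\epsilon>0$. They place every limit point of $\tau_2/T$ in the image of that interval under $\chi$. The monotone function $\ell\mapsto u_\ell$ is continuous outside a countable set. At its continuity points, let $\epsilon\to0$ and apply Lemma 3.1. ∎

The hypothesis in (a) says exactly that the limiting loss curve of Muon-SW keeps falling as the schedule decays.

## 4 The Speed-Up away from Equilibrium

A model that grows with its training budget need not approach equilibrium. Some directions are still being learned when the run ends, and the weight norm lags behind its target. We now study a limit that retains both effects.

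Take one $m\times n$ layer, let $d=mn$, and let $\Phi$ be the polar factor. For orthonormal matrices $A_1,\dots,A_k$, curvatures $h_i>0$ and targets $z_i^\star$, consider the normalized quadratic

$$f(W)=\frac12\sum_{i=1}^kh_i(z_i-z_i^\star)^2,\qquad z_i=\sqrt d\,\langle A_i,\widehat W\rangle.$$

In place of Assumption 2.1, take isotropic noise: $G_t=\nabla f(W_t)+\sigma\sqrt d\,\zeta_t/|W_t|$, with independent standard Gaussian matrices $\zeta_t$. Use the schedules (2) with

$$\lambda\eta_{\max}=K/T,\qquad \sigma=(\kappa_1/\kappa_2)\sqrt{2KT}.$$

The positive constants $\kappa_1,\kappa_2$ depend only on $m,n,\beta$ and are defined in (8). The number $K>0$ is the horizon measured in decay times, and the scaling of $\sigma$ keeps learning on the time scale of the run. Initialize with independent $N(0,r_0^2)$ entries, where $r_0^2=\kappa_2^2\eta_{\max}/(2\lambda)$ is the plateau variance at the peak learning rate.

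**Proposition 4.1.** *Fix $K$, $k$, $h_i$ and $z_i^\star$. Let $T\to\infty$ and then $d\to\infty$. Uniformly in $u\in[0,1]$, the loss $\mathcal L_p(\lfloor uT\rfloor)$ converges to*

$$\bar{\mathcal L}_p(u)=\frac12\sum_ih_i\big((z_i^\star)^2e_{i1}(u)^2+e_{i2}(u)\big),$$

*where $y(0)=e_{ij}(0)=1$ and, for $j=1,2$,*

$$y'=2K(s^2-s^py),\qquad\theta=\frac s{\sqrt y},\qquad e_{ij}'=j\theta\big[K\theta(1-e_{ij})-h_ie_{ij}\big].\tag{4}$$

The proof is in Appendix C. Here $y$ is the squared weight norm relative to its initial value, and $\theta$ is the effective learning rate. Muon-SW has $y\equiv1$, which is the norm plateau observed in [1].

Let $u_p$ be the first time at which $\bar{\mathcal L}_p\le\min\bar{\mathcal L}_1$, and put $\bar S=1-u_2/u_1$. If Muon-SW never reaches this level, set $\bar S=-\infty$.

**Theorem 4.1.** *For every $K>0$, every $k$, and all curvatures and targets, $\bar{\mathcal L}_2$ is strictly decreasing and*

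$$\bar{\mathcal L}_2(1-S^\star)\ge\bar{\mathcal L}_1(1).$$

*Consequently $\bar S\le S^\star$. The bound is sharp: $\bar S\to S^\star$ when $k=1$ and $h_1=K\to\infty$.*

Appendix D proves this by aligning the two runs backwards from the times being compared. The bound survives adding a common nonincreasing function to both curves. Such a term is a simple model for parameters whose training does not depend on the decay rule.

## 5 Comparison with the Reported Experiments

We ran no new experiments. The four speed-ups in Table 1 lie below $S^\star$, and the three largest models fall inside the window of Corollary 3.1(b). At width 1024, the reported crossing is about 4% later than $(1-S^\star)T$.

This agreement does not show that those transformers satisfy our assumptions. They are only approximately scale-invariant, and some of their parameters are trained with AdamW. There is also a visible discrepancy. Theorem 3.2 predicts that the Muon-SW norm at the crossing is $\sqrt{10}\approx3.2$ times Muon's final norm, whereas the norms reported in [1] give ratios between 4 and 5.4.

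The explanation can be tested. Let $s$ be any continuous schedule decreasing strictly from $1$ to $\rho>0$, let $p>1$, and suppose $L$ is strictly increasing. The proof of Corollary 3.1(a) gives the limit $1-s^{-1}(\rho^{1/p})$.

| Schedule | Floor $\rho$ | Decay per step | Limiting speed-up |
|---|---|---|---|
| cosine | 1/10 | $\propto\eta_t^2$ | 32.6% |
| cosine | 1/100 | $\propto\eta_t^2$ | 19.5% |
| linear | 1/10 | $\propto\eta_t^2$ | 24.0% |
| cosine | 1/10 | $\propto\eta_t^3$ | 43.9% |

**Table 2: Predictions for other protocols.** The limit tends to zero as $\rho\to0$ and to 100% as $p\to\infty$.

## 6 Related Work

The equilibrium norm under weight decay was analyzed in [4, 6, 7], and Li and Arora [8] converted weight decay into a learning-rate schedule. Li, Lyu and Arora [5] identified $\lambda\eta$ as an intrinsic learning rate and conjectured fast convergence to an equilibrium determined by it. Mixing has been studied for diffusion models of SGD [9, 10]. Theorem 3.1 treats a discrete algorithm with momentum and a nonlinear update, but it makes no claim that mixing is fast.

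The closest work on Muon is by Wen et al. [11]. They compute its equilibrium norm and angular step for independent isotropic Gaussian gradients with no signal, and our $r_0$ is the small-step form of their radius. Chou [3] gives a related heuristic calculation. Our results allow gradients that depend on the weights, and they describe the loss along a schedule. Glentis et al. [12] bound Muon's accumulated effective learning rate. Xie [13] shows that noise-dominated Muon acts in the mean as a gradient step, a phenomenon that reappears in Proposition 4.1. Equation (4) is a noisy quadratic model in the sense of [14]. To our knowledge, none of these works identifies or bounds the speed-up measured in [1].

The proofs use the control approach to minorization [15], Harris' theorem [16], and the classical corrector method for diffusion approximation [17].

## 7 Conclusion and Future Work

On scale-invariant losses, a speed-up of about 30% follows from the cosine schedule and its floor. It arises even though constant decay excludes no minimizer, since every ray meets every ball around the origin. In long runs, Muon-SW reaches a given loss sooner because it anneals sooner, and squaring the schedule of ordinary Muon has the same effect.

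Theorem 3.2 fixes the model and the peak learning rate and gives no rate of convergence. Theorem 4.1 covers all horizons but only normalized quadratics with isotropic noise. A bound for more general losses away from equilibrium remains open, as does an extension to Nesterov momentum. On the experimental side, the squared schedule and the entries of Table 2 offer direct tests.

---

# Technical Appendices

- Appendix A proves ergodicity and tracking (Theorems 3.1 and 3.2).
- Appendix B analyzes the change of clock (Lemma 3.1).
- Appendix C derives the wide, small-step limit (Proposition 4.1).
- Appendix D proves the bound away from equilibrium (Theorem 4.1).

## A Proofs for the Equilibrium Theory

### A.1 State space, drift and continuity

Let $P=P_{\eta,\varphi}$ be the transition kernel of $x_t=(W_t,M_{t-1})$, and put $a=1-\varphi$. Define

$$\mathcal X=\{(W,M):W\ne0,\ \langle W,M\rangle\le0\},\qquad\mathcal X^\circ=\{(W,M):\langle W,M\rangle<0\}.$$

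Every $W$ is orthogonal to some full-rank matrix $Q$. Indeed, in bases where $W$ is diagonal, take a cyclic permutation matrix padded with zeros. Adding a large multiple of $Q$ shows that every affine hyperplane with normal $W$ contains a full-rank matrix. The rank-deficient matrices in that hyperplane therefore form a proper algebraic subset, which is null.

From $(W,M)\in\mathcal X$, the next momentum $M'$ has a density on the hyperplane $\langle W,M'\rangle=\beta\langle W,M\rangle$. Thus it has full rank almost surely, and

$$\langle W',M'\rangle=a\beta\langle W,M\rangle-\eta\langle M',\Phi(M')\rangle\le-\kappa\eta|M'|.$$

The next state lies in $\mathcal X^\circ$, and $\kappa\eta\le|W'|\le a|W|+C\eta$. Hence the closed set $\mathcal X_{r,R}=\mathcal X\cap\{r\le|W|\le R\}$ is invariant whenever $0<r\le\kappa\eta$ and $R\ge C\eta/\varphi$.

Let $V$ be the sum of $|M|$ over the layers. On $\mathcal X_{r,R}$ it has compact sublevel sets, and

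$$PV\le\beta V+b,\tag{5}$$

where $b$ depends only on $r$ and the noise.

The map $(x,\eta,\varphi)\mapsto P_{\eta,\varphi}(x,\cdot)$ is weakly continuous. To see this, identify nearby hyperplanes by rotations close to the identity. Scheffé's lemma shows that the law of the gradient is weakly continuous in $W$. The update is jointly continuous wherever $M'$ has full rank, so the continuous mapping theorem applies.

### A.2 Minorization on compact sets

**Lemma A.1.** *For every compact $\mathcal C\subset\mathcal X$ there are an integer $n$ and a nonzero measure $\mu'$ such that $P^n(x,\cdot)\ge\mu'$ for all $x\in\mathcal C$.*

*Proof.* On $\mathcal X^\circ$ write $M=e^\gamma v$ with $|v|=1$. The hyperplane carrying $M'$ misses the origin. By central projection, the direction $\omega=M'/|M'|$ has a positive density on the hemisphere $\langle\omega,W\rangle<0$, jointly continuous in the state and in $\omega$. This also holds jointly over layers. The direction determines the next state:

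$$(W,v,\gamma)\longmapsto\Big(aW-\eta\Phi(\omega),\ \omega,\ \gamma+\log\frac{\beta\langle v,W\rangle}{\langle\omega,W\rangle}\Big).\tag{6}$$

Call a unit matrix $\omega$ *admissible at $W$* if it has full rank and $\langle\omega,W\rangle<0$. If $k$ successive admissible directions lead from $x$ into an open set $U$, continuity gives $P^k(x,U)>0$. The layers decouple in (6), so we may construct directions in each layer separately.

An admissible direction remains admissible after it is used, by property 2. Repeating it sends $W$ to $-\eta\Phi(\omega)/\varphi$, and each repetition adds $\log\beta<0$ to $\gamma$. Fix a full-rank unit matrix $\omega_*$ and put $x_*=(-\eta\Phi(\omega_*)/\varphi,\ \omega_*,\ 0)$.

*Step 1: steering.* From any $W\ne0$ there is a finite admissible sequence ending in $\omega_*$. Start with any admissible $\omega$. If $\omega'$ is a full-rank unit matrix with $|\omega'-\omega|<\kappa/C$, then $\langle\omega',\Phi(\omega)\rangle>0$. So $\omega'$ becomes admissible after enough repetitions of $\omega$. The sphere is connected and its full-rank points are dense, so finitely many such changes reach $\omega_*$.

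*Step 2: adjusting the size of the momentum.* Given a state in $\mathcal X^\circ$, choose a full-rank unit matrix $Q\perp W$ and use the first direction

$$\omega_0(\epsilon)=Q\cos\epsilon-\widehat W\sin\epsilon.$$

It is admissible for small $\epsilon>0$. The resulting weight $W_1(\epsilon)$ is smooth up to $\epsilon=0$, and $W_1(0)\ne0$ because $\langle Q,W_1(0)\rangle\le-\kappa\eta$.

Any finite sequence admissible from $W_1(0)$ remains admissible from $W_1(\epsilon)$ for $\epsilon$ in some interval $(0,\epsilon_0]$. By (6), the final values of $W$ and of $\gamma+\log\sin\epsilon$ are smooth in $\epsilon$ and in the later directions, up to and including $\epsilon=0$.

*Step 3: reaching $x_*$.* Follow $\omega_0(\epsilon)$ by the sequence of Step 1 for $W_1(0)$, and then repeat $\omega_*$ until step $k$. As $k\to\infty$, the weight converges to that of $x_*$, uniformly in $\epsilon\le\epsilon_0$. For large $k$, the final $\gamma$ is negative at $\epsilon=\epsilon_0$ and tends to $+\infty$ as $\epsilon\to0$. Some $\epsilon$ therefore gives $\gamma=0$. Thus, for every open $U\ni x_*$ and every $x\in\mathcal X^\circ$,

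$$P^k(x,U)>0\quad\text{for all sufficiently large }k.\tag{7}$$

The sets on which (7) holds for all $k\ge k_0$ increase to $\mathcal X^\circ$ as $k_0\to\infty$. So (7) also holds from every nonzero initial measure on $\mathcal X^\circ$. Taking one extra step extends it to every $x\in\mathcal X$.

*Step 4: spreading out from $x_*$.* Consider the span of the ranges of $D\Phi(\omega)$ over all full-rank $\omega$. It is invariant under left and right multiplication by orthogonal matrices. It is nonzero, since it contains $\Omega\Phi(\omega)$ for every skew-symmetric $\Omega$. Sign changes of rows and columns isolate a single entry, and permutations move that entry anywhere. The span is therefore the whole matrix space.

Choose unit matrices $\omega_1,\dots,\omega_k$ whose derivative ranges span. This is an open condition, and it is unaffected by changes of sign because $\Phi$ is odd. Start from $x_*$ with the move of Step 2. By successively perturbing the $\omega_i$ and changing their signs, we make them admissible from $W_1(0)$. Append admissible directions so that $k$ is the same in all layers, and then append one more, $\omega_{k+1}$.

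We claim that for small $\epsilon>0$ the final state has surjective derivative in the controls.

- Variations of $\omega_{k+1}$ cover the coordinate $v$.
- Variations of $\omega_1,\dots,\omega_k$ fix $v$ and cover $W$. The relevant derivatives are $-\eta a^{k+1-i}D\Phi(\omega_i)$, and restricting them to the sphere loses nothing because $D\Phi(\omega)\omega=0$.
- By Step 2, $\epsilon\,\partial_\epsilon(W,v,\gamma)\to(0,0,-1)$ as $\epsilon\to0$, while the preceding derivatives converge.

This proves the claim. Fix such an $\epsilon$, and complete the endpoint map to a local diffeomorphism by adjoining some control coordinates. By the inverse function theorem with parameters, its image contains a fixed box for all initial states in an open set $U\ni x_*$. On the preimage of the box, the Jacobian is bounded above and the density of the controls is bounded below. Integrating out the adjoined coordinates gives a nonzero measure $\mu$ with $P^j(x,\cdot)\ge\mu$ for all $x\in U$, where $j=k+2$.

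*Step 5: compact sets.* The functions $P^k(\cdot,U)$ are lower semicontinuous. By (7), finitely many open sets $\{P^{k_i}(\cdot,U)>\delta_i\}$ with $\delta_i>0$ cover $\mathcal C$. On the $i$th set,

$$P^n(x,\cdot)\ge\delta_i\,\big(\mu P^{\,n-k_i-2j}\big)(U)\,\mu.$$

By Step 3, all these coefficients are positive once $n$ is large. ∎

### A.3 Proof of Theorem 3.1

We use the following form of Harris' theorem [16, Theorem 1.2]. Suppose a kernel $\tilde P$ satisfies $\tilde PV\le\tilde\beta V+\tilde b$ with $V\ge0$ and $\tilde\beta<1$. Suppose also that $\tilde P(x,\cdot)$ dominates a fixed nonzero measure on $\{V\le H\}$ for some $H>2\tilde b/(1-\tilde\beta)$. Then $\tilde P$ has a unique invariant law $\pi$, and $\|\tilde P^k(x,\cdot)-\pi\|_{\rm TV}\le C'(1+V(x))\alpha^k$ for some $C'$ and $\alpha<1$.

Choose $\mathcal X_{r,R}$ to contain the initial state. By (5), every power $P^n$ satisfies the drift condition with $\tilde b/(1-\tilde\beta)=b/(1-\beta)$. Fix $H>2b/(1-\beta)$ and take $n$ from Lemma A.1. Harris' theorem applies to $P^n$. Its unique invariant law is also invariant for $P$, and the geometric bound passes to $P$ with new constants. Uniqueness shows that enlarging $\mathcal X_{r,R}$ does not change this law.

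Finally, $(W,M)\mapsto(W/\eta,\eta M)$ conjugates $P_{\eta,\varphi}$ to $P_{1,\varphi}$. Take $\pi_\varphi$ to be the invariant law of the latter. ∎

### A.4 Proof of Theorem 3.2

Choose one set $\mathcal X_{r,R}$ that contains the initial state and is invariant for every parameter value on the schedule. By (5), $\mathbb EV(x_t)\le b/(1-\beta)$ for all $t$ and $T$. The laws of all the states are therefore tight.

Suppose $t_T\to\infty$ and $t_T/T\to u$. Let $P=P_{\eta(u),\varphi(u)}$, with invariant law $\pi$. Let $\nu$ be a weak limit point of the laws of $x_{t_T}$, and fix $k$. Along a further subsequence, the laws of $x_{t_T-k}$ converge to some $\nu_k$ with $\int V\,d\nu_k\le b/(1-\beta)$. Joint continuity of the kernel gives $\nu=\nu_kP^k$. Hence

$$\|\nu-\pi\|_{\rm TV}\le C'\Big(1+\frac b{1-\beta}\Big)\alpha^k.$$

Since $k$ is arbitrary, $\nu=\pi$. Thus $\mathbb Ef(W_{t_T})\to L(\varphi(u))$, and likewise for every continuous function of $W_t/\eta_t$.

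For $\varphi_n\to\varphi$, the same argument applies to $\pi_{\varphi_n}=\pi_{\varphi_n}P_{1,\varphi_n}^k$, which obey the same bound on $V$. So $L$ is continuous. If the convergence in the theorem were not uniform, a violating sequence $t_T\ge\sqrt T$ would have a subsequence with $t_T/T$ convergent, contradicting the preceding paragraph. ∎

## B Proof of Lemma 3.1

From $s(\chi(1))=\sqrt\rho$ we get $\cos^2(\pi\chi(1)/2)=\sqrt\rho/(1+\sqrt\rho)$. Hence $\tan\big(\pi(1-\chi(1))/2\big)=\rho^{1/4}$, and $S^\star=0.3261\ldots$

The schedule satisfies $s'=-\pi\sqrt{(1-s)(s-\rho)}$. Put $x=\sqrt{s(u)}$, which decreases from $1$ to $\sqrt\rho$. Differentiating $s(\chi)=x$ gives

$$\chi'(u)^2=\frac{(1+x)(x^2-\rho)}{4x^2(x-\rho)}.$$

For $c>0$, the sign of $\chi'-c$ is therefore opposite to that of the cubic

$$q_c(x)=4c^2x^2(x-\rho)-(1+x)(x^2-\rho).$$

Take $c=\chi(1)$, so that $1<4c^2<2$. The cubic has positive leading coefficient, $q_c(\sqrt\rho)>0$ and $q_c(1)<0$. It thus has one root below $\sqrt\rho$, one above $1$, and exactly one in between. So $\chi(u)-cu$ first increases and then decreases. It vanishes at $u=0$ and $u=1$, so it is nonnegative. This is the upper bound.

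For $c=3/4$ we have $40q_c=(2x-1)(25x^2-12x-4)$. In our range this is negative only for $1/2<x<0.706\ldots$ So $\chi(u)-\frac34u$ starts at zero, decreases, increases until $x=1/2$, and decreases again. At $x=1/2$,

$$\pi\chi=\arccos(-1/9)<1.69<1.72<\tfrac34\arccos(-2/3)=\tfrac34\pi u.$$

Hence $\chi(u)<\frac34u$ on $(0,1]$. ∎

## C Proof of Proposition 4.1

### C.1 A corrector for the momentum

Put $q=\min(m,n)$, so that $|\Phi|\le\sqrt q$, with equality at full rank. Let $\bar N_t=\sum_{i\ge0}\beta^i\zeta_{t-i}$ be the stationary noise buffer, and let $\bar N$ have its law. Define

$$\Xi(x)=\sum_{l\ge0}\mathbb E\,\Phi(\beta^lx+b_l\zeta),\qquad b_l^2=\sum_{i=0}^l\beta^{2i}.$$

Each term vanishes at $x=0$. Differentiating the Gaussian density shows that $\Xi$ has bounded first and second derivatives, with $\|D\Xi\|\le\sqrt q/(1-\beta)$. By construction,

$$\Xi(x)=\mathbb E\big[\Phi(x+\zeta)+\Xi(\beta(x+\zeta))\big].$$

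Let $\Gamma(x)$ be the covariance of the expression in brackets. It is bounded and continuous. Define $\kappa_1,\kappa_2,\kappa_3$ by

$$\mathbb E\,D\Xi(\beta\bar N)=\kappa_1I,\qquad\mathbb E\,\Gamma(\beta\bar N)=\kappa_2^2I,\qquad\mathbb E\big[D\Xi(\beta\bar N)[\beta\bar N]\otimes\Phi(\bar N)\big]=\kappa_3I.\tag{8}$$

These operators are scalar because they commute with all signed permutations of rows and columns.

Gaussian integration by parts gives $d\kappa_1=(1+\beta)\mathbb E\langle\bar N,\Phi(\bar N)\rangle>0$. Next, the martingale with increments $\Phi(\bar N_t)+\Xi(\beta\bar N_t)-\Xi(\beta\bar N_{t-1})$ differs from $\sum_t\Phi(\bar N_t)$ by a term bounded in $L^2$. The Hermite expansion shows that $\mathbb E\langle\Phi(\bar N_0),\Phi(\bar N_t)\rangle\ge0$. Therefore

$$d\kappa_2^2=\lim_{l\to\infty}\frac1l\,\mathbb E\Big|\sum_{t=1}^l\Phi(\bar N_t)\Big|^2\ge q.$$

Finally, $d|\kappa_3|\le q\,\mathbb E|\bar N|/(1-\beta)$. Hence $c_d:=\kappa_3/\kappa_2^2=O(\sqrt d)$.

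### C.2 The small-step limit

Fix $d$ and write $s_t=s(t/T)$. Set

$$X_t=\frac{W_t}{r_0},\qquad N_t=\frac{|W_t|M_t}{\sigma\sqrt d},\qquad\varepsilon=\frac{\sqrt{2K/T}}{\kappa_2},\qquad g(X)=\frac{|X|\nabla f(X)}{\sqrt d}.$$

The field $g$ is bounded, smooth away from zero, and orthogonal to $X$. The iteration becomes

$$X_{t+1}=(1-Ks_t^p/T)X_t-\varepsilon s_t\Phi(N_t),\qquad N_t=\beta N_{t-1}+\delta_t+\zeta_t,$$

where $\delta_t=g(X_t)/\sigma+\beta(|X_t|/|X_{t-1}|-1)N_{t-1}$ and $N_{-1}=0$.

Stop when $|X_t|$ leaves $(1/R,R)$. Until then,

$$\frac{|X_t|}{|X_{t-1}|}-1=-\varepsilon s_t\frac{\langle X_t,\Phi(N_{t-1})\rangle}{|X_t|^2}+O(1/T).$$

For large $T$ the recursion for $N_t$ is thus a contraction plus Gaussian and bounded terms. All moments of $N_t$ are bounded, and $N_t-\bar N_t$ is $O(\beta^t+T^{-1/2})$ in every moment norm.

Put $\tilde X_t=X_t-\varepsilon s_t\Xi(\beta N_{t-1})$. The identity for $\Xi$ gives

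$$\mathbb E\big[\Phi(N_t)+\Xi(\beta N_t)-\Xi(\beta N_{t-1})\,\big|\,\text{past}\big]=D\Xi(\beta N_{t-1})\delta_t+O(|\delta_t|^2).$$

Write $X=X_t$ and $N=N_{t-1}$. Then $T$ times the conditional mean of $\tilde X_{t+1}-\tilde X_t$ equals

$$-Ks_t^pX-\frac{s_t}{\kappa_1}D\Xi(\beta N)g(X)+\frac{2Ks_t^2}{\kappa_2^2}D\Xi(\beta N)[\beta N]\frac{\langle\Phi(N),X\rangle}{|X|^2}+O\Big(\frac{1+|N|^2}{\sqrt T}\Big).$$

Similarly, $T$ times the conditional covariance equals $2Ks_t^2\,\Gamma(\beta N+\delta_t)/\kappa_2^2+o(1)$.

We now average these expressions over time. They are almost everywhere continuous in $N$ and have polynomial growth, so replacing $N_{t-1}$ by $\bar N_{t-1}$ and dropping $\delta_t$ costs $o(1)$ in mean. Divide time into blocks of about $T^{1/4}$ steps. Within a block $X$ moves by $O(T^{-1/4})$, so $X$ and $s$ may be frozen. The mean ergodic theorem for $\bar N_t$ then replaces the remaining functions by the expectations in (8). Also, $\varepsilon\max_t(1+|N_t|)\to0$ in $L^2$, which controls the jumps and $\tilde X-X$.

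We apply the diffusion approximation theorem [17, Theorem 7.4.1] up to the stopping time. It gives convergence in law to a diffusion with continuous coefficients and a well-posed martingale problem, under three conditions. The initial laws converge; the maximal jumps of the process and its compensator vanish in $L^2$, and those of the predictable quadratic variation in $L^1$; and the compensator and predictable quadratic variation approach the time integrals of the coefficients, uniformly in probability. We have checked these conditions. The limit is

$$dX=\Big(-Ks^pX-s\,g(X)+2Kc_ds^2\frac X{|X|^2}\Big)du+\sqrt{2K}\,s\,dB,\qquad X(0)\sim N(0,I).\tag{9}$$

We show next that (9) avoids the origin for large $d$, so we may let $R\to\infty$. Since $f$ is bounded at fixed $d$, the expected losses converge uniformly in $u$.

### C.3 The wide limit

Put $Y=|X|^2/d$, $\Theta=s/\sqrt Y$, $F(z)=\frac12\sum_ih_i(z_i-z_i^\star)^2$ and $\Pi=I_k-zz^\top/d$. Itô's formula gives

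$$dY=2K\big((1+2c_d/d)s^2-s^pY\big)du+s\sqrt{8KY/d}\,dB',$$

$$dz=-\big(\Theta\,\Pi\nabla F(z)+K\Theta^2(1-1/d)z\big)du+\sqrt{2K}\,\Theta\,\Pi^{1/2}dB''.$$

For large $d$ we have $d+2c_d\ge4$, and the drift of $1/Y$ is then at most $2K/Y$. By localization, $Y$ never vanishes and $\mathbb E[1/Y]\le e^{2K}d/(d-2)$.

Outside a fixed ball, $\langle z,\nabla F(z)\rangle\ge0$. The drift of $|z|^4$ is therefore at most a constant times $\Theta+\Theta^2$. Hence $\mathbb E|z|^4$ is bounded uniformly in $u$ and $d$, and $F(z)$ is uniformly integrable.

As $d\to\infty$, the coefficients converge locally uniformly on $Y>0$, because $c_d/d\to0$. So $(Y,z)$ converges in law to the unique solution of the limiting system, in which $Y=y$ and

$$dz_i=-\big(\theta h_i(z_i-z_i^\star)+K\theta^2z_i\big)du+\sqrt{2K}\,\theta\,dB_i,\qquad z_i(0)\sim N(0,1).$$

This linear equation has mean $(1-e_{i1})z_i^\star$ and variance $e_{i2}$, with $e_{ij}$ given by (4). Uniform integrability yields the formula for the loss. ∎

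## D Proof of Theorem 4.1

### D.1 An inequality for the cosine schedule

For $x\in[\rho,1]$ define

$$J(x)=\pi\int_{s^{-1}(x)}^1s\,du=0.55\arccos\frac{11-20x}9-\sqrt{(1-x)(x-\rho)},\qquad H(x)=J(x)-J(\sqrt\rho).$$

Here $J(\sqrt\rho)=0.1789\ldots$ and $J'(x)=x/\sqrt{(1-x)(x-\rho)}$. The derivative has its minimum $0.7027\ldots$ at $x=2/11$ and increases thereafter. So on $[\sqrt\rho,1]$ the function $H$ is convex, increasing and zero at the left endpoint. In particular, $H(x)/x$ is increasing there.

**Lemma D.1.** *For $x\in[\sqrt\rho,1]$ we have $J(x^2)\ge xH(x)$.*

*Proof.* For $x\le0.5$, we have $J(x^2)\ge0.702(x^2-\rho)$ and $xH(x)\le1.119\,x(x-\sqrt\rho)$. The claim follows from $0.702(1+\sqrt\rho/x)>1.14$.

On $[0.5,0.97]$ both sides are convex. On each interval below, it therefore suffices that one tangent line of $J(x^2)$ exceeds $xH(x)$ at both endpoints. The entries are evaluations of the closed forms above, rounded to three decimals.

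| Interval | Point of tangency | Tangent at the endpoints | $xH(x)$ at the endpoints |
|---|---|---|---|
| $[0.5,0.7]$ | 0.60 | 0.110, 0.322 | 0.088, 0.313 |
| $[0.7,0.8]$ | 0.75 | 0.336, 0.523 | 0.313, 0.508 |
| $[0.8,0.9]$ | 0.85 | 0.517, 0.812 | 0.508, 0.803 |
| $[0.9,0.97]$ | 0.93 | 0.819, 1.169 | 0.803, 1.150 |

For $x\ge0.97$, put $u=s^{-1}(x^2)$, so that $\pi u<0.52$. Lemma 3.1 gives

$$J(x)-J(x^2)=\pi\int_{\chi(u)}^us\le x\pi uS^\star<xJ(\sqrt\rho).$$

Thus $J(x^2)\ge J(x)-xJ(\sqrt\rho)\ge xH(x)$. ∎

### D.2 Comparing the two runs

For Muon-SW, $y\equiv1$ and the effective learning rate is $s$. From now on, $y$ and $\theta$ refer to Muon. Since $(y-s)'=-2Ks(y-s)-s'$ and $s'\le0$, we have $y\ge s$. Hence $y$ is nonincreasing, and $s\le\theta\le\sqrt s$.

Fix a time $w$, and put $x=\theta(w)$ and $\varsigma=s(w)$. Because $y$ is nonincreasing, $\theta\ge(x/\varsigma)s$ on $[w,1]$. If $x\ge\sqrt\rho$, then Lemma D.1 and $x\le\sqrt\varsigma$ give

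$$\pi\int_w^1\theta\ \ge\ \frac x\varsigma J(\varsigma)\ \ge\ x\,\frac{H(\sqrt\varsigma)}{\sqrt\varsigma}\ \ge\ H(x).\tag{10}$$

Put $u_*=\chi(1)=1-S^\star$. Match each Muon-SW time $w'\in[0,u_*]$ to the Muon time $w$ defined by

$$\int_w^1\theta=\int_{w'}^{u_*}s=\frac{H(s(w'))}\pi.$$

Such a $w$ exists because $\theta\ge s$. We claim that $\theta(w)\le s(w')$. If $\theta(w)<\sqrt\rho$ this is immediate, and otherwise it follows from (10).

Parametrize both runs by $A=\int_0^{w'}s$. Fix $i,j$, and let $e$ and $\tilde e$ denote $e_{ij}$ for Muon and Muon-SW. Both lie in $(0,1]$. By (4), their difference $\Delta=\tilde e(w')-e(w)$ satisfies

$$\frac{d\Delta}{dA}=jK\big(s(w')-\theta(w)\big)(1-e)-j\big(Ks(w')+h_i\big)\Delta.$$

The first term is nonnegative, and $\Delta\ge0$ at $A=0$ because $\tilde e(0)=1$. So $\Delta\ge0$ throughout, and $\tilde e(u_*)\ge e(1)$. Summing over the modes gives $\bar{\mathcal L}_2(u_*)\ge\bar{\mathcal L}_1(1)$.

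The variable $\tilde e$ relaxes toward the nonincreasing target $Ks/(h_i+Ks)$ and starts strictly above it. It therefore stays strictly above it and strictly decreases. Hence $\bar{\mathcal L}_2$ is strictly decreasing, and $\bar{\mathcal L}_2(u)>\min\bar{\mathcal L}_1$ for $u<u_*$. Thus $u_2\ge u_*$, and $u_1\le1$ gives $\bar S\le S^\star$.

### D.3 Sharpness

Let $k=1$ and $h_1=K\to\infty$. For Muon, $0\le y-s\le\max|s'|/(2K\rho)$. So for both $p=1$ and $p=2$, the effective learning rate converges uniformly to $s^{p/2}$.

Each $e_{1j}$ relaxes at rate at least $K\rho$, so it converges to $s^{p/2}/(1+s^{p/2})$ locally uniformly on $(0,1]$. It never falls below the minimum of its target so far, which excludes an early crossing near $u=0$. The curves $\bar{\mathcal L}_p/K$ thus converge to one and the same strictly increasing function of $s^p$. Therefore $u_1\to1$ and $u_2\to\chi(1)$, which gives $\bar S\to S^\star$. ∎
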